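# Two-cycles of the Oseen iteration for optimal control of Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP-type iteration of Pošta and Roubíček for optimal control of steady Navier–Stokes flow is examined beyond the range in which it is a contraction. Its fixed points and two-cycles are shown to be exactly the critical points of a control problem for a steady magnetohydrodynamic system. For arbitrary weights and target, and a set of admissible controls sufficiently small in relation to them, every orbit approaches the set of these critical points. The attracting ones are then precisely those that are isolated and locally minimizing. Without control constraints and with a positive vorticity weight, proper two-cycles exist at small viscosity and large target amplitude, for a set of target shapes that is open and dense in the $W^{-1,2}$-norm. Without the vorticity term, a nonempty $L^2$-open set of such shapes is found in three dimensions.

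**Key Words.** Incompressible flow, Oseen approximation, period-two orbits, Elsässer variables, Lyapunov function.

**AMS Subject Classification:** 49K20, 49M37, 76D55, 76W05, 90C55.

## 1 Introduction

Optimization of viscous flow is usually carried out through a sequence of linear-quadratic problems. We consider the steady-state problem

$$
(\mathcal P)\quad\begin{cases}\text{Minimize}& J(u,f):=\displaystyle\int_\Omega \frac\alpha2|u-u_d|^2+\frac\beta2|\operatorname{rot}u|^2+\frac12|f|^2\,dx\\[2mm]
\text{subject to}&(u\cdot\nabla)u-\nu\Delta u+\nabla p=f,\quad \operatorname{div}u=0,\quad u|_{\partial\Omega}=0,\quad f\in\mathcal F_{\rm ad}.\end{cases}
$$

Throughout, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $n\in\{2,3\}$, $\nu>0$, $\alpha>0$, $\beta\ge0$ and $u_d\in L^2:=L^2(\Omega;\mathbb R^n)$. The set $\mathcal F_{\rm ad}\subset L^2$ is nonempty, closed and convex.

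Pošta and Roubíček [1] proposed to freeze the convecting velocity and to compensate for this by a linear term in the cost. They proved that the resulting mapping $M$ is a contraction if $\alpha$, $\beta$, $u_d$ and $\mathcal F_{\rm ad}$ are all small, and reported that their computations failed at larger Reynolds numbers. The method underlies the solvers of Pearson [2] and Leveque and Pearson [3], cf. also Heidel and Wathen [4], but we know of no analysis of it outside the contractive range. For the uncontrolled equations, accelerated Oseen iterations have been studied by Pollock, Rebholz and Xiao [5] and He and Rebholz [6].

In this paper, we ask: *when the iteration oscillates instead of converging, does it still optimize something?* It does. Two consecutive velocities play the role of the Elsässer variables [7] of a conducting fluid, their half-difference being the magnetic field, and $M$ is a method for controlling that fluid.

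This identification is made in Section 2. In Section 3 we retain only the smallness of $\mathcal F_{\rm ad}$ and describe the asymptotics of all orbits. Attraction turns out to be decided by the magnetohydrodynamic problem, and the iteration may oscillate forever even if $(\mathcal P)$ is strictly convex. Section 4 treats unconstrained controls. For $\beta>0$, it shows that two-cycles occur for $W^{-1,2}$-generic target shapes once the viscosity is small and the amplitude large.

The use of a symmetric function of two consecutive iterates comes from the theory of threshold and neural networks, see Goles and Olivos [8] and Marcus and Westervelt [9], and from the analysis of Roothaan's algorithm by Cancès and Le Bris [10]. Here the symmetric function is a Lagrangian and each step finds a saddle point of it, so descent is not automatic. For Gauss–Newton methods, Bock [11] related local contraction to minimality in a second, "mirror" problem; see also Potschka [12] for inexact SQP methods. Our characterization of attraction needs neither differentiability of $M$ nor second-order nondegeneracy. Elsässer variables are a known tool for decoupling magnetohydrodynamic computations, see Trenchea [13]. We use that connection in the opposite direction.

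We write $V:=W^{1,2}_{0,\rm DIV}(\Omega;\mathbb R^n)$ and $\|v\|:=\|\nabla v\|_2$, where $\|\cdot\|_p$ is the $L^p$-norm. The smooth compactly supported fields form a dense subspace $\mathcal V\subset V$. For $p=2,4$, the norm of the compact embedding $V\subset L^p$ is $N_p$. We put

$$a(u,v):=\alpha(u,v)+\beta(\nabla u:\nabla v),\qquad b(u,v,w):=((u\cdot\nabla)v,w).$$

On $V$ one has $b(u,v,w)=-b(u,w,v)$, $|b(u,v,w)|\le N_4^2\|u\|\|v\|\|w\|$ and $\|\operatorname{rot}u\|_2=\|u\|$. Hence

$$J(u,f)=J(0,0)+\tfrac12a(u,u)-\alpha(u_d,u)+\tfrac12\|f\|_2^2 .$$

## 2 The SQP-type algorithm and its cycles

Given $\bar z=(\bar u,\bar w)\in V^2$, one minimizes $J(u,f)+b(u,\bar u,\bar w)$ subject to $f\in\mathcal F_{\rm ad}$ and the Oseen equation (2.1a). This problem is strictly convex. Its solution and adjoint state $w$ are uniquely determined by

$$\nu(\nabla u:\nabla v)+b(\bar u,u,v)=(f,v)\quad\forall v\in V,\tag{2.1a}$$

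$$\nu(\nabla w:\nabla v)+b(\bar u,v,w)+b(v,\bar u,\bar w)+a(u,v)=\alpha(u_d,v)\quad\forall v\in V,\tag{2.1b}$$

$$(f-w,\tilde f-f)\ge0\quad\forall\tilde f\in\mathcal F_{\rm ad}.\tag{2.1c}$$

We have chosen the sign of the correction term that produces the adjoint equation [1, (2.9)]. By (2.1c), $f$ is the $L^2$-projection of $w$ onto $\mathcal F_{\rm ad}$.

We put $M\bar z:=(u,w)$. A *cycle* is a pair $z^\pm=(u^\pm,w^\pm)$ with $Mz^\mp=z^\pm$. It is *proper* if $z^+\ne z^-$; otherwise it is a fixed point.

Let us introduce the problem

$$
(\mathcal P_2)\quad\begin{cases}\text{Minimize}&J(u^+,f^+)+J(u^-,f^-)\\
\text{subject to}&\nu(\nabla u^\pm:\nabla v)+b(u^\mp,u^\pm,v)=(f^\pm,v)\quad\forall v\in V,\\ &u^\pm\in V,\quad f^\pm\in\mathcal F_{\rm ad}.\end{cases}
$$

With $u^\pm=u\pm B$, its state equations become

$$
\begin{aligned}(u\cdot\nabla)u-(B\cdot\nabla)B-\nu\Delta u+\nabla p&=\tfrac12(f^++f^-),\\
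(u\cdot\nabla)B-(B\cdot\nabla)u-\nu\Delta B+\nabla\pi&=\tfrac12(f^+-f^-).\end{aligned}
$$

This is the steady magnetohydrodynamic system with magnetic diffusivity $\nu$, in the version with $B|_{\partial\Omega}=0$ and a multiplier $\pi$ for $\operatorname{div}B=0$. The Lagrangian of $(\mathcal P_2)$ is

$$L:=\sum_\pm\Big(J(u^\pm,f^\pm)+\nu(\nabla u^\pm:\nabla w^\pm)+b(u^\mp,u^\pm,w^\pm)-(f^\pm,w^\pm)\Big).$$

An admissible point, together with multipliers $w^\pm\in V$, is *critical* if $L'_{u^\pm}=0$ and $L'_{f^\pm}(\tilde f-f^\pm)\ge0$ for all $\tilde f\in\mathcal F_{\rm ad}$. We measure the size of $\mathcal F_{\rm ad}$ by

$$\kappa:=\frac{N_2N_4^2}{\nu^2}\sup_{f\in\mathcal F_{\rm ad}}\|f\|_2 .$$

Every solution of (2.1a) satisfies $N_4^2\|u\|\le\kappa\nu$.

**Proposition 2.1** *The cycles of $M$, with their controls, are exactly the critical points of $(\mathcal P_2)$. If $\kappa<1$ or $\mathcal F_{\rm ad}=L^2$, every local minimizer of $(\mathcal P_2)$ has multipliers and thus gives a cycle.*

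*Proof.* We have

$$L'_{u^\pm}v=a(u^\pm,v)-\alpha(u_d,v)+\nu(\nabla w^\pm:\nabla v)+b(u^\mp,v,w^\pm)+b(v,u^\mp,w^\mp).$$

Thus criticality is (2.1) with $\bar z=z^\mp$ and $(u,w,f)=(u^\pm,w^\pm,f^\pm)$, for both signs.

Let $\mathcal T:V^2\to(V^*)^2$ be the derivative of the state equations with respect to $(u^+,u^-)$. If $\kappa<1$, it is coercive with constant $\nu(1-\kappa)$, and the implicit function theorem gives the multipliers.

In general, $\mathcal T$ is a compact perturbation of an isomorphism, so its range is closed and of finite codimension. Since $L^2$ has dense image in $V^*$, the derivative with respect to states and controls together is onto. Lyusternik's multiplier rule therefore applies if $\mathcal F_{\rm ad}=L^2$. $\square$

**Lemma 2.2** *If $\bar z_j\rightharpoonup\bar z$ in $V^2$ and $M\bar z_j$ is bounded, then $M\bar z_j\to M\bar z$ strongly. The boundedness is automatic if $\mathcal F_{\rm ad}$ is bounded.*

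*Proof.* Along a subsequence, $M\bar z_j$ converges weakly in $V^2$ and strongly in $L^4$, and the controls converge in $L^2$. The convective terms in (2.1) converge weakly in $L^{4/3}$, hence strongly in $V^*$. Now (2.1a) gives strong convergence of the states, and then (2.1b) gives that of the adjoint states. The limit solves (2.1), so it equals $M\bar z$. For the last claim, test (2.1a) by $u$ and (2.1b) by $w$. $\square$

For an orbit $z_k=(u_k,w_k)=M^kz_0$ with controls $f_k$, we abbreviate

$$d_k:=u_{k+1}-u_{k-1},\quad y_k:=w_{k+1}-w_{k-1},\quad g_k:=f_{k+1}-f_{k-1},\quad J_k:=J(u_k,f_k).$$

Subtracting the equations for $z_{k+1}$ and $z_{k-1}$, $k\ge2$, gives

$$\nu(\nabla d_k:\nabla v)+b(u_k,d_k,v)+b(d_{k-1},u_{k-1},v)=(g_k,v),\tag{2.2a}$$

$$\begin{aligned}\nu(\nabla y_k:\nabla v)&+b(u_k,v,y_k)+b(v,u_k,y_{k-1})\\&+b(d_{k-1},v,w_{k-1})+b(v,d_{k-1},w_{k-2})+a(d_k,v)=0.\end{aligned}\tag{2.2b}$$

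Let $E_k$ be the value of $L$ when the variables "$+$" are those of step $k$ and the variables "$-$" those of step $k+1$. By (2.1a),

$$E_k=J_k+J_{k+1}+b(d_k,u_k,w_k).$$

**Lemma 2.3** *For $k\ge2$,*

$$E_k-E_{k-1}\le-\tfrac12a(d_k,d_k)-\tfrac12\|g_k\|_2^2+b(d_{k-1},u_{k-1},y_k).\tag{2.3}$$

*Proof.* As $J$ is quadratic,

$$J_{k+1}-J_{k-1}=a(u_{k+1},d_k)-\alpha(u_d,d_k)+(f_{k+1},g_k)-\tfrac12a(d_k,d_k)-\tfrac12\|g_k\|_2^2 .$$

By (2.1b) with $v=d_k$ and (2.2a) with $v=w_{k+1}$, the first two terms on the right add up to

$$-(g_k,w_{k+1})+b(d_{k-1},u_{k-1},w_{k+1})-b(d_k,u_k,w_k).$$

Thus the left-hand side of (2.3) minus its right-hand side equals $(f_{k+1}-w_{k+1},g_k)$. This is nonpositive by (2.1c). $\square$

## 3 The algorithm with small controls

Let us put

$$\gamma:=\beta+\frac{\nu^2}{N_2^2},\qquad\Theta:=\gamma+\alpha N_2^2+\frac{\alpha N_2N_4^2}{\nu}\|u_d\|_2,$$

and assume in this section that

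$$\varepsilon:=\kappa\Theta/\gamma\le 1/500.\tag{3.1}$$

The constant is not optimized. For any $\nu$, $\alpha$ and $u_d$, condition (3.1) holds if $\mathcal F_{\rm ad}$ is small enough, uniformly in $\beta$. Note that $\kappa\le\varepsilon$ and $|a(u,v)|\le\Theta\|u\|\|v\|$.

If $N_4^2\|\bar u\|\le\kappa\nu$, testing (2.1b) by $w$ gives

$$N_4^2\|w\|\le\kappa N_4^2\|\bar w\|+\Theta.\tag{3.2}$$

Hence the set

$$\mathcal D:=\{(u,w)\in V^2;\ N_4^2\|u\|\le\kappa\nu,\ N_4^2\|w\|\le2\Theta\}$$

is invariant under $M$, and every orbit enters it.

For fixed $f\in\mathcal F_{\rm ad}$, the mapping $\bar u\mapsto u$ defined by (2.1a) is $\kappa$-Lipschitz on $V$. Each $\mathbf f=(f^+,f^-)\in\mathcal F_{\rm ad}^2$ therefore determines unique states $u^\pm$ in $(\mathcal P_2)$. By coercivity of $\mathcal T$, it also determines unique $w^\pm$ with $L'_{u^\pm}=0$. The pairs $z^\pm(\mathbf f)$ so obtained depend continuously on $\mathbf f$. By (3.2) they lie in $\mathcal D$, with strict inequality in the bound for $w^\pm$.

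Let $F(\mathbf f)$ be the reduced cost of $(\mathcal P_2)$. It is symmetric in $f^\pm$, continuous and weakly lower semicontinuous. Moreover, $\frac12F(f,f)$ is the reduced cost of $(\mathcal P)$.

We call a cycle *attracting* if $M^{2k}z_0\to z^+$ for all $z_0$ near $z^+$.

**Proposition 3.1** *Let (3.1) hold.*

(i) *Every orbit is relatively compact in $V^2$ and satisfies $\sum_k\|z_{k+2}-z_k\|^2<\infty$. Every cluster point of $(z_{2k},z_{2k+1})$ is a critical point of $(\mathcal P_2)$. If one of them is an isolated critical point, the whole sequence converges to it.*

(ii) *A cycle is attracting if and only if it is both an isolated critical point and a local minimizer of $(\mathcal P_2)$. It is then also Lyapunov stable.*

The proof rests on a Lyapunov function. Put

$$\delta_k:=\|d_k\|,\quad\eta_k:=\frac{\nu\|y_k\|}\Theta,\quad s_k:=\frac{\delta_k^2}5+\frac{\eta_k^2}{450},\quad F_k:=F(f_k,f_{k+1}),\quad H_k:=F_k+\gamma s_k .$$

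**Lemma 3.2** *If (3.1) holds, $k\ge2$ and $z_{k-2},\dots,z_{k+1}\in\mathcal D$, then $H_k\le H_{k-1}-\gamma s_k$. This remains true if $f_{k-1}$ and $f_k$ merely belong to $\mathcal F_{\rm ad}$, without satisfying (2.1c).*

*Proof.* Testing (2.2a) by $d_k$ and (2.2b) by $y_k$, we get

$$\delta_k\le\kappa\delta_{k-1}+N_2\|g_k\|_2/\nu,\qquad\eta_k\le\kappa\eta_{k-1}+4\delta_{k-1}+\delta_k .$$

By the Cauchy–Schwarz inequality,

$$\|g_k\|_2^2\ge\frac{\nu^2}{N_2^2}(1-\kappa)(\delta_k^2-\kappa\delta_{k-1}^2),\tag{3.3a}$$

$$0\le-\eta_k^2+6\kappa\eta_{k-1}^2+24\delta_{k-1}^2+6\delta_k^2.\tag{3.3b}$$

Since $|b(d_{k-1},u_{k-1},y_k)|\le\gamma\varepsilon\delta_{k-1}\eta_k$, inequalities (2.3) and (3.3a) yield

$$(E_k-E_{k-1})/\gamma\le-\tfrac12\delta_k^2+\varepsilon\big(\delta_k^2+\delta_{k-1}^2+\tfrac12\eta_k^2\big).\tag{3.4}$$

Next we compare $E_k$ with $F_k$. Write the states of $(\mathcal P_2)$ for the controls $(f_k,f_{k+1})$ as $(u_k+e^+,u_{k+1}+e^-)$. The Lipschitz property of (2.1a) gives $\|e^-\|\le\kappa\|e^+\|$ and $\|e^+\|\le\kappa(\delta_k+\|e^-\|)$. Hence $\|e^+\|\le1.1\,\kappa\delta_k$.

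With the controls and the multipliers $(w_k,w_{k+1})$ fixed, $L$ is quadratic in the states, and $F_k-E_k$ is its increment along $(e^+,e^-)$. At $(u_k,u_{k+1})$, equation (2.1b) for the steps $k+1$ and $k$ gives

$$L'_{u^-}=0,\qquad L'_{u^+}v=b(d_k,v,w_k)+b(v,u_{k+1},y_k)+b(v,d_k,w_{k-1}).$$

The quadratic part of the increment is at most $\Theta(\frac12+\frac12\kappa^2+4\kappa)\|e^+\|^2$ in modulus. Therefore

$$|F_k-E_k|\le\Theta(4\delta_k+\kappa\eta_k)\|e^+\|+\Theta\|e^+\|^2\le\gamma\varepsilon\big(5\delta_k^2+\tfrac12\eta_k^2\big).$$

The same holds for $k-1$, so (3.4) implies

$$(F_k-F_{k-1})/\gamma\le-\tfrac12\delta_k^2+6\varepsilon(\delta_k^2+\delta_{k-1}^2)+\varepsilon(\eta_k^2+\eta_{k-1}^2).$$

Adding (3.3b) divided by 150 and using (3.1), we arrive at

$$(F_k-F_{k-1})/\gamma\le-0.448\,\delta_k^2-0.0046\,\eta_k^2+0.172\,\delta_{k-1}^2+0.0021\,\eta_{k-1}^2\le-2s_k+s_{k-1}.$$

This is the claim. Condition (2.1c) entered only through Lemma 2.3, and only for $f_{k+1}$. $\square$

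*Proof of Proposition 3.1.* Since $H_k\ge0$, Lemma 3.2 gives $\sum s_k<\infty$. By Lemma 2.2, the orbit is relatively compact and the cluster points of $(z_{2k},z_{2k+1})$ are cycles. The cluster set of a relatively compact sequence whose increments tend to zero is connected. This proves (i).

Let $(z^+,z^-)$ be an attracting cycle with controls $\mathbf f^*$. It is clearly isolated. For $\mathbf f=(f^+,f^-)\in\mathcal F_{\rm ad}^2$ near $\mathbf f^*$, define

$$z_0=z_2:=z^+(\mathbf f),\quad z_1:=z^-(\mathbf f),\quad f_1:=f^-,\quad f_2:=f^+,\quad z_{k+1}:=Mz_k\ \ (k\ge2).$$

Equations (2.1a,b) hold at every step, and (2.1c) holds from $f_3$ on. Lemma 3.2 thus applies for all $k\ge2$. Since $s_1=0$ and $z_{2k}\to z^+$,

$$F(\mathbf f)=H_1\ge\lim_k H_k=F(\mathbf f^*).$$

Conversely, let the cycle be isolated and locally minimizing. By Proposition 2.1, $\mathbf f^*$ is the only minimizer of $F$ on the intersection $\mathcal B$ of $\mathcal F_{\rm ad}^2$ with a small closed ball about $\mathbf f^*$. We claim that for every neighbourhood $\mathcal N$ of $z^+$ there is $\tau>0$ such that, for any three consecutive iterates $z_{k-1},z_k,z_{k+1}\in\mathcal D$,

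$$(f_k,f_{k+1})\in\mathcal B\ \text{ and }\ H_k\le F(\mathbf f^*)+\tau\quad\Longrightarrow\quad z_k\in\mathcal N.\tag{3.5}$$

Otherwise, take counterexamples with $\tau\to0$. Along them $s_k\to0$, and the controls converge weakly to $\mathbf f^*$. For a subsequence, $z_{k-1}$ and $z_{k+1}$ have a common weak limit $\zeta$. By Lemma 2.2, $z_k\to M\zeta$ strongly, and $(M\zeta,\zeta)$ is a cycle with controls $\mathbf f^*$. A cycle is determined by its controls, so $M\zeta=z^+$, a contradiction.

Take $\mathcal N$ so small that $z_k\in\mathcal N$ implies $(f_{k+2},f_{k+3})\in\mathcal B$, and that $\overline{\mathcal N}$ contains no other fixed point of $M^2$. If $z_0$ is close enough to $z^+$, then $z_1\in\mathcal D$ and the hypotheses of (3.5) hold for $k=2$. By Lemma 3.2 and induction, $z_k\in\mathcal N$ for all even $k$. This is Lyapunov stability, and (i) gives convergence. $\square$

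**Remark 3.3** Under (3.1), an attracting fixed point is a strict local minimizer of $(\mathcal P)$, so the second-order condition in [1, Prop. 2.3] need not be checked for it. On the other hand, if $\min(\mathcal P_2)<2\min(\mathcal P)$, the iteration fails to converge for a nonempty open set of initial guesses. Indeed, orbits starting near a global minimizer of $(\mathcal P_2)$ satisfy $F_k\le H_2<2\min(\mathcal P)$ for all $k\ge2$.

Proper cycles cannot be removed from Proposition 3.1, even for the zero initial guess used in [1].

**Proposition 3.4** *For any $\Omega$, $\nu$, $\alpha$ and $\beta$, there are a smooth $u_d$ and a segment $\mathcal F_{\rm ad}$ satisfying (3.1) such that the reduced cost of $(\mathcal P)$ is strictly convex, while the controls generated from $z_0=0$ alternate forever between the endpoints of the segment.*

*Proof.* Take $\varphi\in\mathcal V$ such that $(\varphi\cdot\nabla)\varphi$ is not a gradient. Put $f_\circ:=-\nu\Delta\varphi$ and $q:=a(\varphi,\varphi)+\|f_\circ\|_2^2$. Choose $W\in\mathcal V$ with $b(\varphi,\varphi,W)=2q$. Given a small $r>0$, we add a multiple of $\varphi$ to $W$ so that also $(f_\circ,W)=2qr$. Let

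$$u_d:=-\nu\Delta W/\alpha,\qquad\mathcal F_{\rm ad}:=\{tf_\circ;\ |t|\le r\}.$$

As $r\to0$, $u_d$ stays bounded, so (3.1) holds for small $r$.

The Navier–Stokes state $u=t\varphi+O(t^2)$ depends smoothly on $t$. Testing its equation by $W$ gives

$$J(u,tf_\circ)=J(0,0)-2qrt+\tfrac12a(u,u)+b(u,u,W)+\tfrac12t^2\|f_\circ\|_2^2 .$$

The second derivative in $t$ is $5q+O(r)>0$.

Write $f_k=t_kf_\circ$ and $t_0:=0$. The orbit stays in $\mathcal D$. Hence, uniformly in $k$, we have $u_k=t_k\varphi+O(r^2)$ and, for $k\ge1$, $w_k=W+O(r)$. Testing (2.1b) by $\varphi$ gives

$$(f_\circ,w_{k+1})=2qr-4qt_k-a(\varphi,\varphi)t_{k+1}+O(r^2).$$

By (2.1c), $t_{k+1}$ is the projection of $2r-4t_k+O(r^2)$ onto $[-r,r]$. Thus $t_k=(-1)^{k+1}r$ for $k\ge1$. $\square$

## 4 The algorithm without control constraints

From now on $\mathcal F_{\rm ad}=L^2$, so that $f_k=w_k$. An orbit with moderate velocity gradients is still asymptotically two-periodic, whatever the viscosity.

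**Proposition 4.1** *If an orbit satisfies $\sup_k\|\nabla u_k\|_\infty^2<\alpha$, then it is relatively compact in $V^2$, and every cluster point of $(z_{2k},z_{2k+1})$ is a critical point of $(\mathcal P_2)$.*

*Proof.* There is $\theta<1$ with $|b(d,u_k,v)|\le\frac\theta2(\alpha\|d\|_2^2+\|v\|_2^2)$ for all $k$, $d$ and $v$. Put $\tilde E_k:=E_k+\frac{\theta\alpha}2\|d_k\|_2^2$. By (2.3),

$$J_{k+1}\le\tilde E_k\le\tilde E_{k-1}-\tfrac{1-\theta}2\big(\alpha\|d_k\|_2^2+\|y_k\|_2^2\big).$$

Thus $d_k,y_k\to0$ in $L^2$, and $w_k$ is bounded in $L^2$. Testing (2.1a) by $u$ and (2.1b) by $w$, and using the gradient bound again, shows that the orbit is bounded in $V^2$. Lemma 2.2 concludes the proof. $\square$

We now show that, for $\beta>0$, proper cycles are typical at large Reynolds numbers.

**Proposition 4.2** *Fix $\Omega$ and $\alpha,\beta>0$. There is a set $\mathcal U\subset L^2$, open and dense with respect to the $W^{-1,2}$-norm, with the following property. For each $u_\circ\in\mathcal U$ there are $\Lambda_0,\nu_0,r>0$ such that, whenever*

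$$u_d=\Lambda u_\circ,\qquad\Lambda\ge\Lambda_0,\qquad0<\nu\le\nu_0,$$

*the mapping $M$ has a cycle with $\|u^+-u^-\|_4\ge r\Lambda$. This cycle is a local minimizer of $(\mathcal P_2)$.*

The idea is that the nonlinearity in $(\mathcal P_2)$ vanishes when $u^-=0$. We will show that the best state of this kind is typically separated from the diagonal $u^+=u^-$ by a barrier.

Define $U\in V$ by $a(U,v)=\alpha(u_\circ,v)$ for all $v\in V$, and put

$$G_U(v,h):=2a(U,v+h)-a(v,v)-a(h,h).$$

For $(u^+,u^-)=\Lambda(v,h)$, the cost in $(\mathcal P_2)$ equals

$$2J(0,0)-\tfrac12\Lambda^2G_U(v,h)+\tfrac12\|f^+\|_2^2+\tfrac12\|f^-\|_2^2.\tag{4.1}$$

Given $U_0\in V$, an open set $\omega\subset\Omega$ and $0<r<\frac12\|U_0\|_{L^4(\omega)}$, let

$$\sigma(v,h):=\|v-U_0\|_{L^4(\omega)}+\|h\|_{L^4(\omega)},$$

$$\mathcal C:=\{(v,h)\in V^2;\ \sigma(v,h)=r,\ \ b(h,v,\cdot)=b(v,h,\cdot)=0\text{ on }V\}.$$

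The set $\mathcal C$ is weakly sequentially closed. It is nonempty, as it contains pairs $(v,0)$. We call $U$ *shielded* if, for some such $U_0$, $\omega$ and $r$,

$$\sigma(U,0)<r\qquad\text{and}\qquad\Gamma(U):=\sup_{\mathcal C}G_U<a(U,U)=G_U(U,0).$$

The function $\Gamma$ is finite, convex and at most $2a(U,U)$, hence continuous. The shielded fields therefore form an open subset of $V$.

**Lemma 4.3** *If $\beta>0$, the shielded fields are dense in $V$.*

*Proof.* Fix $U_0\in\mathcal V\setminus\{0\}$ and $\epsilon>0$. Write $\mathrm Dv:=(\sqrt\alpha\,v,\sqrt\beta\,\nabla v)$ and $P:=\mathrm DU_0$. Then $a(u,v)=\int\mathrm Du\cdot\mathrm Dv$, and $\mathrm Dv=0$ a.e. on $\{v=0\}$.

*Step 1: a small penalty on overlapping supports creates a barrier.* Let $\Omega_0:=\{U_0\ne0\}$. Take $\zeta\in C_c^\infty(\Omega_0;[0,1])$, $\chi_0\in C_c^\infty(\Omega;[0,1])$ with $\chi_0=1$ on $\overline{\Omega_0}$, and $c_0>0$. Put

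$$\chi:=\chi_0\big(2(1-\zeta)^2|P|^2+c_0\big)^{1/2}\in C_c^\infty(\Omega).$$

As $P=0$ a.e. outside $\Omega_0$, we can choose $\zeta$ and $c_0$ so that $\int\chi^2<\epsilon$. Fix a nonempty smooth open set $\omega$ with $\operatorname{supp}\zeta\subset\omega\Subset\Omega_0$. For $(v,h)\in V^2$ and $O:=\{v\ne0,\ h\ne0\}$, consider

$$I(v,h):=a(U_0,U_0)-G_{U_0}(v,h)+\int_O\chi^2=\int_\Omega|\mathrm Dv-P|^2+|\mathrm Dh|^2-2P\cdot\mathrm Dh+\chi^21_O\,dx .$$

Outside $\omega$ we have $\chi\ge|P|$. The integrand is therefore nonnegative there, as one checks separately on $\{h=0\}$, on $\{v=0\}$ and on $O$.

Let $S:=\omega\cap\{h\ne0\}$ and $T:=\omega\cap\{v=0\}$. On $\omega$ we have $1_O\ge1_S-1_T$ and

$$2(1-\zeta)P\cdot\mathrm Dh\le\tfrac12|\mathrm Dh|^2+2(1-\zeta)^2|P|^21_S .$$

Consequently,

$$I(v,h)\ge\int_\omega\Big(|\mathrm Dv-P|^2+\tfrac12|\mathrm Dh|^2\Big)+c_0|S|-C|T|-2\int_\omega\zeta P\cdot\mathrm Dh .$$

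Put $X:=\|v-U_0\|_{L^4(\omega)}$ and $Y:=\|h\|_{L^4(\omega)}$. Since $|U_0|$ is bounded below on $\omega$, we have $|T|\le CX^4$. Integration by parts and the inequalities of Hölder and Young give

$$2\Big|\int_\omega\zeta P\cdot\mathrm Dh\Big|\le C\int_\omega|h|\le C|S|^{3/4}Y\le c_0|S|+C'Y^4 .$$

By the Sobolev inequality on $\omega$, it follows that $I\ge c(X^2+Y^2)-C(X^4+Y^4)$. We may thus fix $0<r<\frac12\|U_0\|_{L^4(\omega)}$ and $\tau>0$ such that

$$I(v,h)\ge3\tau\qquad\text{whenever }\sigma(v,h)=r.\tag{4.2}$$

*Step 2: fine oscillations of the target imitate the penalty.* Choose an integer $m\ge n$ so that $\rho:=\chi^2/m$ satisfies $2n\int\rho<\tau$. Take unit vectors $\xi_1,\dots,\xi_m$, any $n$ of which are linearly independent, and unit vectors $e_i\perp\xi_i$. Let $\Phi$ be a periodic $C^{1,1}$-function with $|\Phi''|=1$ a.e. Define

$$\phi_i^K:=e_i\,\partial_{\xi_i}\Psi-\xi_i\,\partial_{e_i}\Psi,\qquad\Psi:=(\beta m)^{-1/2}K^{-2}\chi\,\Phi(K\xi_i\cdot x).$$

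Then $\phi_i^K\in V$. With $\vartheta_K:=\Phi''(K\xi_i\cdot x)$, we have in $L^\infty$, as $K\to\infty$,

$$\phi_i^K=O(1/K),\qquad\sqrt\beta\,\nabla\phi_i^K=\sqrt\rho\,\vartheta_K\,e_i\otimes\xi_i+O(1/K).\tag{4.3}$$

In particular, $\phi_i^K\rightharpoonup0$ in $V$ and $|\mathrm D\phi_i^K|^2\to\rho$ in $L^\infty$.

For $0\le i\le m$ and $y\in\mathbb R^n$, let $\ell_i(y)$ be the number of indices $j>i$ with $y\cdot\xi_j=0$. Thus $\ell_i(0)=m-i$, while $\ell_i(y)\le n-1$ for $y\ne0$. Put

$$\psi_i(y,y'):=\begin{cases}\ell_i(y)+\ell_i(y')&\text{if }(y,y')\ne(0,0),\\ m-i+2n&\text{if }y=y'=0,\end{cases}$$

$$\Gamma_i(U):=\sup_{(v,h)\in\mathcal C}\Big(G_U(v,h)+\int_\Omega\rho\,\psi_i(v,h)\Big).$$

We claim that, for every $U\in V$ and $1\le i\le m$,

$$\limsup_{K\to\infty}\Gamma_i(U+\phi_i^K)\le\Gamma_{i-1}(U).\tag{4.4}$$

We drop the index $i$ from $\phi$, $\xi$ and $e$. Take a sequence $K\to\infty$ realizing the upper limit, and pairs $(v_K,h_K)\in\mathcal C$ attaining the suprema up to $o(1)$. They are bounded in $V^2$. We may assume that they converge to some $(v,h)\in\mathcal C$ weakly in $V^2$, strongly in $L^4$ and a.e. Then

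$$G_{U+\phi^K}(v_K,h_K)=G_U(v,h)+\int_\Omega(R_K+R_K')+o(1),$$

where $R_K:=2\,\mathrm D\phi^K\cdot\mathrm D(v_K-v)-|\mathrm D(v_K-v)|^2$, and $R'_K$ is the same expression for $h$.

Passing to a further subsequence, let $\vartheta_K\nabla(v_K\cdot e)$ converge weakly in $L^2$. For $t\perp\xi$,

$$\vartheta_K\partial_t(v_K\cdot e)=\partial_t(\vartheta_Kv_K\cdot e)\to0$$

in distributions, because $\vartheta_K\to0$ weakly* in $L^\infty$. The weak limit therefore has the form $g\xi$ with a scalar $g\in L^2(\Omega)$.

For $\lambda\in C_c^\infty(\Omega)$, consider the oscillating test field

$$W_K:=(e\,\partial_\xi-\xi\,\partial_e)\big(K^{-1}\lambda\,\Phi'(K\xi\cdot x)\big)=\lambda\vartheta_Ke+O(1/K).$$

It is bounded, solenoidal and compactly supported, so $b(h_K,v_K,W_K)=0$ by mollification. In the limit, $\int\lambda\,(h\cdot\xi)\,g=0$. Hence $g=0$ a.e. on $\{h\cdot\xi\ne0\}$. By (4.3), the integral of $R_K$ over this set has a nonpositive upper limit.

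Elsewhere we use that $R_K\le|\mathrm D\phi^K|^2$, and that $R_K=0$ a.e. on $\{v_K=v\}$. The same reasoning applies to $R'_K$. By Fatou's lemma, (4.4) follows once we show that, a.e.,

$$\limsup_{K\to\infty}\Big(\psi_i(v_K,h_K)+1_{\{h\cdot\xi=0,\ v_K\ne v\}}+1_{\{v\cdot\xi=0,\ h_K\ne h\}}\Big)\le\psi_{i-1}(v,h).$$

Where $(v,h)\ne(0,0)$, this holds because $\ell_i$ is upper semicontinuous and $\ell_{i-1}(y)=\ell_i(y)+1_{\{y\cdot\xi_i=0\}}$. Where $v=h=0$, the bracket is at most $m-i+2n$, $m-i+n$ or $2n$, according as both, exactly one or neither of $v_K,h_K$ vanish. Each of these numbers is less than $\psi_{i-1}(0,0)$. This proves (4.4).

*Step 3: conclusion.* We have $\psi_0(v,h)\le m+2n-m1_O$. By (4.2) and the choice of $m$,

$$\Gamma_0(U_0)\le a(U_0,U_0)+\int\chi^2-2\tau .$$

Choose $K_1,\dots,K_m$ successively large, and put $U:=U_0+\sum_i\phi_i^{K_i}$. By (4.3) and (4.4), we can achieve

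$$\Gamma_m(U)\le\Gamma_0(U_0)+\frac\tau2,\qquad a(U,U)\ge a(U_0,U_0)+\int\chi^2-\frac\tau2,$$

together with $\sigma(U,0)<r$ and $a(U-U_0,U-U_0)<\epsilon$. Then $\Gamma(U)\le\Gamma_m(U)\le a(U,U)-\tau$, so $U$ is shielded. $\square$

*Proof of Proposition 4.2.* The mapping $u_\circ\mapsto U$ extends to a bounded linear surjection $W^{-1,2}(\Omega;\mathbb R^n)\to V$, which is an open mapping. By Lemma 4.3, the preimage of the set of shielded fields is open and dense. Let $\mathcal U$ be its intersection with $L^2$.

Let $U$ be shielded. Choose $\tilde U\in\mathcal V$ and $\tau>0$ with $\sigma(\tilde U,0)<r$ and $G_U(\tilde U,0)\ge\Gamma(U)+2\tau$. Then choose $\nu_0>0$ with $\nu_0^2\|\Delta\tilde U\|_2^2\le\tau$.

For $\nu\le\nu_0$, the direct method gives a minimizer of $(\mathcal P_2)$ under the additional constraint $\sigma(v,h)\le r$, where $(u^+,u^-)=\Lambda(v,h)$. We compare it with the admissible point

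$$u^+=\Lambda\tilde U,\quad f^+=-\nu\Lambda\Delta\tilde U,\quad u^-=f^-=0.\tag{4.5}$$

By (4.1), the minimizer satisfies

$$G_U(v,h)-\Lambda^{-2}\big(\|f^+\|_2^2+\|f^-\|_2^2\big)\ge\Gamma(U)+\tau .$$

Thus $v,h$ are bounded in $V$ and $f^\pm/\Lambda$ in $L^2$, uniformly in $\Lambda$ and $\nu\le\nu_0$. The state equations then show that $b(h,v,\cdot)$ and $b(v,h,\cdot)$ are $O(1/\Lambda)$ in $V^*$.

Suppose that $\sigma(v,h)=r$ along a sequence with $\Lambda\to\infty$ and $\nu\le\nu_0$. A weak limit would belong to $\mathcal C$ and satisfy $G_U\ge\Gamma(U)+\tau$, which is impossible. For large $\Lambda$ the additional constraint is therefore inactive. We have obtained a local minimizer of $(\mathcal P_2)$, hence a cycle by Proposition 2.1. Finally,

$$\|v-h\|_4\ge\|U_0\|_{L^4(\omega)}-\sigma(v,h)\ge r.\qquad\square$$

For $\beta=0$ the compactness used above is lost. In three dimensions it can be replaced by a stationary version of the duality used by Brenier [14] for the Euler equations.

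**Proposition 4.4** *Let $n=3$ and $\beta=0$. There is a nonempty open set of $u_\circ\in L^2$ such that, for $u_d=\Lambda u_\circ$, all sufficiently large $\Lambda$ and all sufficiently small $\nu$, one has $\min(\mathcal P_2)<2\min(\mathcal P)$. Every global minimizer of $(\mathcal P_2)$ then gives a proper cycle.*

*Proof.* Both minima exist by the direct method. Assume $0\in\Omega$ and put $\Sigma_0:=\frac34\operatorname{diag}(1,1,-2)$, so that $\Sigma_0x=\frac13\operatorname{rot}(\Sigma_0x\times x)$. Take a smooth $\theta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. For small $t>0$, the field

$$W:=\tfrac13\operatorname{rot}\big(\theta(t\log|x|)\,\Sigma_0x\times x\big)$$

belongs to $\mathcal V$, and its symmetric gradient is $\Sigma=\theta(t\log|x|)\Sigma_0+O(t)$. Fix $t$ so that $\mathbb I-\Sigma$ is uniformly positive definite, and put

$$Q(v):=\int_\Omega v\cdot(\mathbb I-\Sigma)^{-1}v\,dx .$$

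On a small ball about the origin, $(\mathbb I-\Sigma)^{-1}=\operatorname{diag}(4,4,\frac25)$. Let $\tilde U:=(-\partial_3\psi,0,\partial_1\psi)$, where $\psi$ is a nonzero test function in that ball multiplied by $\sin Kx_1$. For large $K$ we have $2Q(\tilde U)<\|\tilde U\|_2^2$. Hence the open condition

$$2Q(u_\circ)<2(u_\circ,\tilde U)-\|\tilde U\|_2^2\tag{4.6}$$

is satisfied by $u_\circ=\tilde U$.

If $(u,f)$ is admissible for $(\mathcal P)$, testing the state equation by $W$ gives $\int u\cdot\Sigma u=-\nu(u,\Delta W)-(f,W)$. Therefore

$$
\begin{aligned}J(u,f)-J(0,0)&=\frac\alpha2\int_\Omega u\cdot(\mathbb I-\Sigma)u-\alpha\Big(\Lambda u_\circ+\frac\nu2\Delta W,u\Big)+\frac12\|f\|_2^2-\frac\alpha2(f,W)\\
&\ge-\frac\alpha2Q\Big(\Lambda u_\circ+\frac\nu2\Delta W\Big)-\frac{\alpha^2}8\|W\|_2^2 .\end{aligned}
$$

For $\nu\le1\le\Lambda$, this gives

$$2\min(\mathcal P)\ge2J(0,0)-\alpha\Lambda^2Q(u_\circ)-C\Lambda .$$

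On the other hand, the point (4.5) shows that

$$\min(\mathcal P_2)\le2J(0,0)-\frac{\alpha\Lambda^2}2\big(2(u_\circ,\tilde U)-\|\tilde U\|_2^2\big)+\frac{\nu^2\Lambda^2}2\|\Delta\tilde U\|_2^2 .$$

By (4.6), the strict inequality follows for small $\nu$ and large $\Lambda$. A point with $u^+=u^-$ consists of two pairs admissible for $(\mathcal P)$, so it cannot be a minimizer. Proposition 2.1 concludes the proof. $\square$

**Remark 4.5** The cycles in Propositions 4.2 and 4.4 belong to the undiscretized mapping $M$. For those data they exclude convergence from all initial guesses, and contractivity in any metric on a set containing the cycle. We do not claim that they are attracting, since Proposition 3.1(ii) requires (3.1). Nor do we exclude more complicated orbits when the hypothesis of Proposition 4.1 fails. The existence of proper cycles for $n=2$, $\beta=0$ and unconstrained controls, which is the setting of the computations in [1], is not settled here.
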